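# A Short Convergence Analysis for Dynamic Data Valuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Gao and Zhang [1] state two convergence theorems for neural dynamic data valuation (NDDV): the expected squared gradient of the training loss tends to zero, and that of the meta loss reaches $O(1/\sqrt K)$ within $K$ iterations. We obtain the meta-loss theorem from one application of the chain rule. For the step sizes from which the theorem originates, this gives the stronger rate $O(1/K^2)$. The training-loss theorem is false with its printed step sizes. We prove its conclusion for diminishing step sizes by showing that the expected loss and its expected Moreau envelope have the same limit. This argument needs neither the customary lemma on slowly varying sequences nor a comparison of consecutive gradients. Explicit examples show that both printed step sizes in that theorem have to be changed.

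**Keywords:** Data valuation, Stochastic gradient descent, Moreau envelope, Convergence analysis.

## 1. Introduction

Data valuation assigns to each training point a score for its effect on a learned model. Scores based on the Shapley value [4] compare models trained on many subsets of the data. NDDV [2] uses a single run instead, in which a control $\psi$ and the parameter $\theta$ of a weighting function are updated in turn.

Liang et al. [1] analyze this iteration. Write $g^k$ for the gradient of the training loss in $\psi$, and $h^k$ for the gradient of the meta loss in $\theta$, at iteration $k$. Their Theorems 1 and 2 assert, respectively,

$$\lim_{k\to\infty}\mathbb E\|g^k\|^2=0,\qquad \min_{0\le k\le K}\mathbb E\|h^k\|^2=O(1/\sqrt K).$$

Both statements closely follow those of Shu et al. [3] for Meta-Weight-Net. In these two papers, the argument for the meta loss uses a Lipschitz estimate for the meta-gradient, a descent inequality, a bound on the movement of the control, and a telescoping sum.

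For the training loss, the usual argument has three stages. One proves $\sum_k\alpha_k\mathbb E\|g^k\|^2<\infty$, where $\alpha_k$ is the step size, then bounds the change of the gradient between iterations, and finally invokes a lemma that excludes repeated excursions away from zero [5, 6]. For stochastic gradient descent, this pattern underlies Orabona's simplified proof [7] and the unified theorem of Li and Milzarek [8], and it remains in use [9]. Bottou, Curtis and Nocedal [10] avoid the excursion argument, but they require the squared gradient norm itself to be smooth.

This note gives shorter proofs without that extra smoothness. Its contributions are the following.

- **Meta loss by the chain rule.** We prove the bound of [1, Theorem 2] for the control schedule given in that paper, read either literally or as in [3]. The proof uses no descent inequality and no assumption on the noise or the meta step sizes.
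- **Training loss from two convergent sequences.** Up to summable errors, the expected loss and its expected Moreau envelope both decrease. Their difference therefore converges, its limit must be zero, and it controls $\mathbb E\|g^k\|^2$. This removes the last two stages of the usual argument.
- **A necessary correction.** Theorem 1 of [1] cannot be proved as printed, because its step sizes do not tend to zero. We give counterexamples and prove the same conclusion under conditions of Robbins–Monro type [15]. We also show that Theorem 2 of [1] fails if the control step size is left unrestricted.

The ingredients have precedents. The formula for the meta-gradient appears in [3], and its proportionality to the inner step size is also pointed out in [14]. The one-step inequality for the envelope is due to Davis and Drusvyatskiy [11], and we rederive it below. Li and Milzarek [8] use the envelope as an input to their excursion argument, and envelopes appear in recent last-iterate bounds for convex problems [12, 13]. We have not found in this literature the comparison of the two limits on which our proof rests.

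## 2. Problem Formulation and Preliminaries

This section recalls the model of [1] and lists the hypotheses.

### 2.1. Controlled Dynamics

The states of the $N$ data points satisfy

$$X_{i,t+1}=X_{i,t}+\big[a(\mu_t-X_{i,t})+\psi_{i,t}\big]\Delta t+\sigma_0\Delta W_t,\qquad \mu_t=\frac1N\sum_{i=1}^N X_{i,t},$$

for $0\le t<T$. We fix the increments $\Delta W_t$, so that the loss is a function of $(\psi,\theta)$ as in [1]. The states are then affine functions of $\psi\in\mathbb R^n$.

### 2.2. Cost Functional

Let $R(\psi)$ be the averaged total running cost, and let $\Phi_i(\psi)$ be the terminal cost of point $i$. With a weighting function $\mathcal V(u;\theta)$, the training loss is

$$\mathcal L(\psi;\theta)=R(\psi)+\frac1N\sum_{i=1}^N\mathcal V(\Phi_i(\psi);\theta)\,\Phi_i(\psi).\tag{1}$$

The meta loss is denoted by $\ell(\psi)$. All these functions are differentiable. We write $\bar\Phi=\frac1N\sum_i|\Phi_i|$.

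### 2.3. Update Rules

The meta loss is evaluated at a point $\hat\psi^k(\theta)$, whose definition is not written out in [1]. In NDDV [2, Algorithm 1] and in [3], it is one trial gradient step. For the loss (1), the formula of [3] becomes

$$\hat\psi^k(\theta)=\psi^k-\alpha_k\Big[\nabla R(\psi^k)+\frac1N\sum_{i=1}^N\mathcal V(\Phi_i(\psi^k);\theta)\nabla\Phi_i(\psi^k)\Big].\tag{2}$$

Remark 2 covers the variant in which the weights are also differentiated. From a deterministic starting point, with deterministic step sizes $\alpha_k,\beta_k\ge0$, the updates are

$$\theta^{k+1}=\theta^k-\beta_k(h^k+\xi^k),\qquad h^k=\nabla_\theta\,\ell(\hat\psi^k(\theta))\big|_{\theta=\theta^k},\tag{3}$$

$$\psi^{k+1}=\psi^k-\alpha_k(g^k+\upsilon^k),\qquad g^k=\nabla_\psi\mathcal L(\psi^k;\theta^{k+1}).\tag{4}$$

Here $\xi^k$ and $\upsilon^k$ are noise terms. Let $\mathcal F_k$ be the $\sigma$-field generated by $\xi^j,\upsilon^j$ for $j<k$.

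In [1], $\beta_k$ is constant in $k$, and the only schedule in the analysis for the control is

$$\alpha_k=\min\{1,k/T\}.\tag{S1}$$

The same formula occurs in [3], where the numerator is a constant $\kappa>0$ and the denominator is the number of iterations. In our notation, that reading is

$$\alpha_k=\min\{1,\kappa/K\}.\tag{S2}$$

### 2.4. Regularity Assumptions

**Assumption 1.** The bounds $\|\nabla\Phi_i\|\le\rho$, $\|\nabla\ell\|\le\rho$ and $\|\nabla_\theta\mathcal V\|\le\delta$ hold everywhere.

**Assumption 2.** The gradient $\nabla_\psi\mathcal L$ is $L$-Lipschitz in $\psi$, where $L>0$. Moreover, $\|\nabla_\psi\mathcal L\|\le\rho$ and $\|\nabla_\theta^2\mathcal V\|\le B$.

**Assumption 3.** The loss $\mathcal L$ is bounded below. The noise $\xi^k$ given $\mathcal F_k$, and the noise $\upsilon^k$ given $\mathcal F_k$ and $\xi^k$, have mean zero and second moment at most $\sigma^2$.

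Assumptions 1 and 2 collect hypotheses from [1, Assumption 1, Theorem 1 and Lemma 5], with $\rho$ enlarged to a common bound. Assumption 3 makes explicit what the one-step estimates and telescoping sums of [1] require. By adding a constant to $R$, we may suppose $\mathcal L\ge0$.

## 3. Error Estimate

We first measure the size of a meta update and its effect on the training loss.

### 3.1. Bound on the Meta-Gradient

**Lemma 1.** *Under Assumption 1, $\|h^k\|\le\rho^2\delta\,\alpha_k$ for every $k$, on every sample path.*

*Proof.* By (2) and the chain rule,

$$h^k=-\frac{\alpha_k}{N}\sum_{i=1}^N\big\langle\nabla\ell(\hat\psi^k(\theta^k)),\nabla\Phi_i(\psi^k)\big\rangle\,\nabla_\theta\mathcal V(\Phi_i(\psi^k);\theta^k).$$

Each summand has norm at most $\rho^2\delta$. ∎

### 3.2. Stability Under a Meta Update

Under Assumptions 1–3, the iterates are square integrable and $\mathcal L$ grows at most linearly in $(\psi,\theta)$. All expectations below are therefore finite.

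**Lemma 2.** *Let Assumptions 1–3 hold, and put $\varepsilon_k=\rho^2\delta^2\alpha_k\beta_k+\frac12B\sigma^2\beta_k^2$. Every square-integrable, $\mathcal F_k$-measurable control $y$ satisfies*

$$\mathbb E\,\mathcal L(y;\theta^{k+1})\le\mathbb E\,\mathcal L(y;\theta^k)+\varepsilon_k\,\mathbb E\,\bar\Phi(y).$$

*Proof.* Condition on $\mathcal F_k$ and split (3) into two moves. The move $-\beta_kh^k$ changes the weight $\mathcal V(\Phi_i(y);\cdot)$ by at most $\delta\beta_k\|h^k\|$. For the subsequent move $-\beta_k\xi^k$, the linear Taylor term has mean zero, and the remainder has mean absolute value at most $\frac12B\sigma^2\beta_k^2$. By Lemma 1, the conditional mean change of each weight is thus at most $\varepsilon_k$ in absolute value. Substitute this into (1) and take expectations. ∎

**Remark 1.** We do not use the estimate $|\mathcal L(\psi)-\mathcal L(\psi')|\le C\|\psi-\psi'\|^2$ of [1, Lemma 3]. Letting $\psi'\to\psi$ shows that it holds for all pairs only if $\mathcal L$ is constant in $\psi$.

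## 4. Convergence Analysis

We now prove the two convergence theorems.

### 4.1. Preliminary Lemma

The following standard inequalities bound the gap between a smooth function and its Moreau envelope.

**Lemma 3.** *Let $f$ have an $L$-Lipschitz gradient, fix $x$, and put $g=\nabla f(x)$. The function $Q(y)=f(y)+L\|y-x\|^2$ has a unique minimizer $p$, and*

$$\frac{\|g\|^2}{6L}\le f(x)-Q(p)\le\langle g,x-p\rangle.\tag{5}$$

*Proof.* The function $Q$ is strongly convex. Since $|f(x+d)-f(x)-\langle g,d\rangle|\le\frac L2\|d\|^2$,

$$\langle g,d\rangle\le Q(x+d)-f(x)\le\langle g,d\rangle+\tfrac{3L}2\|d\|^2 .$$

Take $d=p-x$ on the left and $d=-g/(3L)$ on the right. ∎

The point $p$ is the fixed point of the contraction $y\mapsto x-\nabla f(y)/(2L)$. For $f=\mathcal L(\cdot\,;\theta)$, it is consequently a measurable function of $(x,\theta)$, and $\|p-x\|\le\rho/(2L)$.

### 4.2. Convergence of the Training Loss

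Set $m_k=1$ if the terminal costs are bounded, and $m_k=1+\sum_{j<k}\alpha_j$ otherwise.

**Theorem 1.** *Let Assumptions 1–3 hold, and suppose that*

$$\sum_k\alpha_k=\infty,\qquad \sum_k\alpha_k^2<\infty,\qquad \sum_k m_k\beta_k(\alpha_k+\beta_k)<\infty.\tag{6}$$

*Then*

$$\lim_{k\to\infty}\mathbb E\|\nabla_\psi\mathcal L(\psi^k;\theta^{k+1})\|^2=0 .$$

For bounded terminal costs, (6) says exactly that $\sum\alpha_k=\infty$ and $\sum(\alpha_k^2+\beta_k^2)<\infty$. The choice $\alpha_k=\beta_k=(k+1)^{-q}$ with $2/3<q\le1$ satisfies (6) whether or not the costs are bounded.

*Proof.* Put $f_k=\mathcal L(\cdot\,;\theta^{k+1})$, and let $p^k$ be the minimizer in Lemma 3 for $f=f_k$ and $x=\psi^k$. The expected loss and the expected envelope are

$$J_k=\mathbb E f_k(\psi^k),\qquad M_k=\mathbb E\big[f_k(p^k)+L\|p^k-\psi^k\|^2\big].$$

We have $0\le M_k\le J_k$, and (5) gives $\mathbb E\|g^k\|^2\le6L(J_k-M_k)$. It suffices to show that $J_k-M_k\to0$.

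Let $y$ be either $\psi^{k+1}$ or $p^k$. Both are $\mathcal F_{k+1}$-measurable and satisfy

$$\mathbb E\|y-\psi^0\|\le\frac{\rho}{2L}+(\rho+\sigma)\sum_{j\le k}\alpha_j .$$

As $\bar\Phi$ is Lipschitz, $\mathbb E\,\bar\Phi(y)\le Cm_{k+1}$ with $C$ independent of $k$. Lemma 2 then yields

$$\mathbb E f_{k+1}(y)\le\mathbb E f_k(y)+Cm_{k+1}\varepsilon_{k+1}.\tag{7}$$

Define $r_k=Cm_{k+1}\varepsilon_{k+1}+L(\rho^2+\sigma^2)\alpha_k^2$. By (6), $\sum_k r_k<\infty$.

Since $\psi^k$, $g^k$ and $p^k$ are determined by $\mathcal F_k$ and $\xi^k$, the terms linear in $\upsilon^k$ below have mean zero. Smoothness of $f_k$, together with (7) for $y=\psi^{k+1}$, gives

$$J_{k+1}\le J_k-\alpha_k\mathbb E\|g^k\|^2+r_k.\tag{8}$$

Next, use $p^k$ as a trial point in the minimum defining $M_{k+1}$. By (7) for $y=p^k$, and then by (5),

$$\begin{aligned}
M_{k+1}&\le\mathbb E\big[f_{k+1}(p^k)+L\|p^k-\psi^k+\alpha_k(g^k+\upsilon^k)\|^2\big]\\
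&\le M_k-2L\alpha_k\,\mathbb E\langle g^k,\psi^k-p^k\rangle+r_k\\
&\le M_k-2L\alpha_k(J_k-M_k)+r_k.
\end{aligned}\tag{9}$$

By (8) and (9), the nonnegative sequences $J_k+\sum_{j\ge k}r_j$ and $M_k+\sum_{j\ge k}r_j$ are nonincreasing. Hence their difference $J_k-M_k$ converges. Summing (9) gives $\sum_k\alpha_k(J_k-M_k)<\infty$. Because $\sum_k\alpha_k=\infty$, the limit is zero. ∎

### 4.3. Convergence of the Meta Loss

**Theorem 2.** *Under Assumption 1, for arbitrary meta step sizes and arbitrary noise,*

$$\min_{0\le k\le K}\mathbb E\big\|\nabla_\theta\,\ell(\hat\psi^k(\theta^k))\big\|^2\le\rho^4\delta^2\min_{0\le k\le K}\alpha_k^2.\tag{10}$$

*In particular, the left side is $O(1/\sqrt K)$ whenever $\min_{k\le K}\alpha_k=O(K^{-1/4})$, and it then falls below $\epsilon$ within $O(1/\epsilon^2)$ iterations. It equals $0$ under (S1). It is at most $\rho^4\delta^2\kappa^2/K^2$ under (S2), and more generally whenever $\sum_{k=1}^K\alpha_k\le\kappa$.*

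*Proof.* Square the bound of Lemma 1 and take expectations. Under (S1), $\alpha_0=0$. In the other two cases, some $\alpha_k$ with $k\le K$ is at most $\kappa/K$. ∎

Taking $\beta_k=\min\{1/L,\,c/(\sigma\sqrt K)\}$ gives [1, Theorem 2] under either schedule.

Theorem 2 also covers every schedule for which the telescoped inequality in [1] yields the claimed rate. After division by $K\beta_k$, that inequality contains a term of order $K^{-1/2}\sum_{k=1}^K\alpha_k$. This is $O(K^{-1/2})$ only when the sum stays bounded, in which case (10) gives $O(K^{-2})$.

The proof also limits what the result means. The meta-gradient is small because the trial step is short, so the bound does not certify that $\theta^k$ is a good parameter.

**Remark 2.** Suppose that the trial step is instead $\hat\psi^k(\theta)=\psi^k-\alpha_k\nabla_\psi\mathcal L(\psi^k;\theta)$, and that $B$ bounds the full Hessian of $\mathcal V$. In Lemma 1, $\nabla_\theta\mathcal V$ is then replaced by $\nabla_\theta\mathcal V+\Phi_i\nabla_\theta\partial_u\mathcal V$, so

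$$\|h^k\|\le\rho^2\big(\delta+B\bar\Phi(\psi^k)\big)\alpha_k .$$

For bounded terminal costs, only the constants change. For unbounded costs, the term $k=0$ still gives the bounds $0$ under (S1) and $O(K^{-2})$ under (S2). Theorem 1 then holds with $m_k^2$ in place of $m_k$. Indeed, Minkowski's inequality bounds the $L^2$ norms of $\bar\Phi(\psi^{k+1})$ and $\bar\Phi(p^k)$ by $Cm_{k+1}$, so the proof of Lemma 2 and the Cauchy–Schwarz inequality give (7) with an error $O\big(m_{k+1}^2\beta_{k+1}(\alpha_{k+1}+\beta_{k+1})\big)$.

## 5. Convergence Verification

We test the step-size conditions on instances that can be computed exactly.

### 5.1. Setup

Take one data point with a scalar state, and set $T=\Delta t=1$ and $X_0=\sigma_0=0$. The terminal state is then $\psi\in\mathbb R$. Let $\mathcal V$ depend only on $\theta\in\mathbb R$ and take values in $[0,1]$. Let

$$\mathcal L(\psi;\theta)=R(\psi)+\mathcal V(\theta)\Phi(\psi),\qquad R(\psi)=\psi^2/2\quad\text{on }[-1,1].$$

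We specify each function on the set where it is used, and extend it to a smooth nonnegative function that is bounded together with its derivatives. Assumptions 1–3 and the regularity hypotheses of [1] then hold. Throughout, $0\le\alpha_k\le1$.

### 5.2. Results

**Example 1 (the control step must tend to zero).** Let $\Phi=\ell=0$, $\xi^k=0$ and $\psi^0=0$, and let the $\upsilon^k$ be independent fair signs. Then

$$\psi^{k+1}=(1-\alpha_k)\psi^k-\alpha_k\upsilon^k\in[-1,1],\qquad g^k=\psi^k .$$

Thus $\mathbb E|g^{k+1}|^2\ge\alpha_k^2$. Under both (S1) and (S2), $\alpha_k$ is eventually a positive constant, so [1, Theorem 1] fails. The gap in its proof is that $\sum_{k<K}\alpha_k^2$ is treated as bounded in $K$.

Nor does it help to take the last iterate under (S2) and let $K\to\infty$. Without noise and with $\psi^0=1$, we get $g^K=(1-\kappa/K)^K\to e^{-\kappa}$.

**Example 2 (the meta step cannot be a positive constant).** Let $\beta_k=\beta>0$, $\ell=0$, $\upsilon^k=0$ and $\psi^0=\theta^0=0$, and let the $\xi^k$ be independent fair signs. Take $\Phi(\psi)=2+\psi$ on $[-1,1]$. Let $\mathcal V$ have period $3\beta$, with values $0,\frac12,1$ at $0,\beta,2\beta$.

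By induction, $\theta^k\in\beta\mathbb Z$ and $\psi^k\in[-1,0]$, and

$$g^k=\psi^k+\mathcal V(\theta^k-\beta\xi^k).$$

Given $\mathcal F_k$, this takes two equally likely values at least $\frac12$ apart. Hence $\mathbb E|g^k|^2\ge\frac1{16}$ for all $k$. Changing $\alpha_k$ alone therefore does not repair [1, Theorem 1].

**Example 3 (the meta-loss rate needs a condition on the control step).** Let $\alpha_k=1$ and $\beta_k=\beta\in(0,\frac14]$, with no noise. Take

- $\Phi(\psi)=|\psi|$ for $\frac14\le|\psi|\le1$;
- $\ell(\psi)=2+\psi$ for $|\psi|\le1$;
- $\mathcal V(\theta)=\frac12+\theta$ for $|\theta|\le\frac14$.

Start at $(\psi^0,\theta^0)=(\frac12,0)$, and write $s_k=\operatorname{sign}\psi^k$. Equations (2)–(4) give

$$\hat\psi^k(\theta)=-s_k\mathcal V(\theta),\qquad h^k=-s_k,\qquad \theta^{k+1}=\theta^k+\beta s_k,\qquad \psi^{k+1}=-s_k\mathcal V(\theta^{k+1}).$$

The iterates alternate between $(\frac12,0)$ and $(-\frac12-\beta,\beta)$, and $|h^k|=1$ for every $k$. This applies to the meta step size of [1, Theorem 2] for all large $K$. Under (S1), the same cycle begins after the idle step $k=0$, so that index cannot be omitted from the minimum.

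## 6. Conclusion

The meta-loss theorem of [1] follows from the chain rule under either reading of its control schedule. The training-loss theorem is false as printed, but its conclusion holds under the step-size conditions (6). Its proof reduces to the two one-step inequalities (8) and (9), which force the expected loss and its expected envelope to a common limit. We have not determined whether the factor $m_k$ can be removed for unbounded terminal costs.
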